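# Hiding the Intermediate Clusters of Vertically Partitioned K-Means: An Exact Information-Theoretic Tradeoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-means protocol of Vaidya and Clifton has cost independent of the number of attributes, but reveals the cluster assignment at every iteration. We determine the price of revealing less, for protocols that reproduce a k-means run from given initial means. We give input distributions on which a site that sends a fraction $c$ of the bits of its table must learn a fraction $1-c-o(1)$ of what that protocol discloses. This holds even with a trusted third party. One distribution consists of random tables and a single sensitive attribute, and allows approximate results. The other requires exact results and covers any fixed number of iterations. The bounds are asymptotic in the number $n$ of entities, with the numbers of sites, clusters and bits per table entry fixed. They are tight when the number $d$ of table attributes per site satisfies $\log n\ll d\ll n/\log n$ and $\log n\ll d\ll\sqrt n/\log^2 n$, respectively. They apply to unconditional privacy and to the random oracle model, but not to privacy based on homomorphic encryption.

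**Keywords:** Privacy, clustering, lower bounds

## 1. INTRODUCTION

Suppose a hospital and an insurer want to cluster their common clients. Each holds different attributes, and neither may release them. Vaidya and Clifton [15] showed how such sites can run k-means together. They find the closest cluster for each entity securely and announce it. Each site then updates its own components of the means.

The announcements may say much more than the final result. If the initial means differ only in a diagnosis held by the hospital, the first assignment *is* the diagnosis, even if the final clusters are nearly unrelated to it. Section 3.5 of [15] accepts the intermediate assignments as a cost of efficiency. It suggests, without proof, that hiding them needs either a third party or a much more expensive algorithm.

We prove that the expense is real for unconditional privacy, and that a third party does not remove it. Consider a site whose table has $n$ rows and $d$ attributes of $m$ bits each. With a trusted third party, there are two obvious protocols.

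- Follow [15], letting the third party perform the cryptographic subroutines. The traffic does not grow with $d$, apart from word length. However, $R$ intermediate assignments may disclose $Rn\log k$ bits.
- Give all the data to the third party. This discloses nothing, but the site sends $ndm$ bits.

One might hope for a protocol that does much better than mixing these two. We show that, in general, there is none. On our instances, if the site sends $C$ bits and learns $L$ bits beyond the result, then

$$\frac{L}{Rn\log k}+\frac{C}{ndm}\ \ge\ 1-o(1).\tag{1}$$

This holds for every site except the one holding the sensitive attributes. We fix $k$, $m$, $R$ and the number of sites, and let $n\to\infty$.

- Theorem 1 proves (1) with $R=1$ for uniformly random tables plus one sensitive attribute, when $d\to\infty$ and $d=o(n)$. The protocol need only approximate the final means.
- Theorem 2 proves (1) for every fixed $R$, when $d\log^2n=o(\sqrt n)$. The protocol must return the exact final assignment with probability $1-o(1)$.
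- Theorem 3 extends both bounds to protocols that make polynomially many queries to a random oracle.
- Theorem 4 attains every point of the line (1), when in addition $\log n\ll d\ll n/\log n$.

So, in these models, no protocol that sends a vanishing fraction of the data can reduce the worst-case disclosure of [15, Theorem 5] by even one percent.

The proof has two parts. First, the final result of k-means remembers the cluster *sums* of an earlier assignment, while forgetting almost all of the assignment itself. Second, those sums can be estimated only if the protocol exposes a large enough share of the table and the assignment, taken together.

Section 2 defines the problem and the instances. Section 3 proves the lower bounds. Section 4 considers cryptographic tools, and Section 5 gives the matching protocol. Related work is discussed in the conclusions.

## 2. THE PROBLEM AND TWO HARD INSTANCES

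There are $r\ge2$ sites, $n$ entities and $k\ge2$ clusters. An *iteration* assigns each entity to the nearest mean in Euclidean distance and then recomputes the means. Ties go to the smaller index, and an empty cluster has mean $0$.

The algorithm stops when the squared displacements of the means sum to at most $1$, or after $T$ iterations. The cap $T$ is any constant that is at least $R+2$; it is needed only in Section 5. The result is the last assignment $O\in[k]^n$. From it, each site can compute its components of the final means.

Table entries come from the $2^m$-element set
$$\Sigma=\{\pm1,\pm3,\dots,\pm(2^m-1)\}.$$
A uniform element of $\Sigma$ has mean $0$ and variance $v\ge1$. Site $j$ has a table $X_j$ with $d$ columns. The joint table $X$ has $D=rd$ columns and rows $x_g$.

For an assignment $Z$, let $M(Z)$ be the matrix with entries $\mathbf 1[Z_g=a]-1/k$. Column $a$ of $X^{\mathsf T}M(Z)$ is $y_a-\bar y$, where
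$$y_a=\sum_{g:Z_g=a}x_g,\qquad \bar y=\frac1k\sum_a y_a .$$

Logarithms have base 2, and $e_a$ is a standard unit vector. Matrix norms are Frobenius norms unless marked otherwise. Implied constants may depend on $k,r,m,R,T$.

### 2.1 Instance I: Random Tables

Let $d\to\infty$ with $d=o(n)$, and set $R=1$. The table $X\in\Sigma^{n\times D}$ and a vector $Z\in[k]^n$ are uniform and independent. Site $r$ has one extra attribute, with value $Z_g/n$ for entity $g$. Initial mean $a$ equals $a/n$ on that attribute and $1$ on all the others.

### 2.2 Instance II: Many Iterations

Fix $R\ge1$. Let $N$ be a square divisible by $k^R$. Put $q=\lceil\log N\rceil$, and assume $dq^2=o(\sqrt N)$.

Besides its table, site $r$ holds *blocks* numbered $0,\dots,R+1$, each of $k$ attributes. Set
$$\alpha_s=4^s,\qquad \beta_s=2\cdot4^s,\qquad\text{except that }\alpha_0=\beta_{R+1}=0 .$$
There are two kinds of entities.

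**Ordinary entities.** There are $kN$ of these. Their table $X\in\Sigma^{kN\times D}$ is uniform. Independently, choose assignments $Z^1,\dots,Z^{R+1}$ uniformly, subject to every sequence in $[k]^{R+1}$ occurring equally often as $(Z^1_g,\dots,Z^{R+1}_g)$. In block $s$, entity $g$ has the vector
$$\alpha_s\,e_{Z^s_g}+\beta_s\,e_{Z^{s+1}_g}.$$
Terms with a zero coefficient are omitted.

**Probes.** There is one probe for each $\tau\in[R]$, $i\in[D]$, $a\in\{2,\dots,k\}$ and integer $l$ with $|l|\le q^2$. Its table row is the public vector $e_i$. It also has an attribute of its own at site $r$, equal to $\sqrt N$ for this probe and $0$ for every other entity. Its block vectors $w_0,\dots,w_{R+1}$ are defined by $w_0=e_1$ and, for $1\le t\le R+1$,

$$\alpha_tw_t+\beta_{t-1}w_{t-1}=\begin{cases}\Big(1-\dfrac{l}{q\sqrt N}\Big)e_a&\text{if }t=\tau,\\[1mm]0&\text{otherwise.}\end{cases}\tag{2}$$

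All the $w_t$ have norm $O(1)$. The number of probes is $P=\Theta(Dq^2)=o(\sqrt N)$, and $n=kN+P$.

Initial mean $a$ equals $e_a$ in block $0$ and is zero elsewhere.

## 3. DISCLOSURE DISCUSSION

We first say what is being measured. We then prove an entropy inequality, apply it to cluster sums, and show that k-means reveals those sums on both instances.

### 3.1 Protocols and Disclosure

All parties follow the protocol. They may use private coins, any number of rounds, and a trusted third party with unlimited computing power. The third party can distribute correlated randomness, or act as an ideal subroutine for oblivious transfer, comparison or permutation.

Fix a site $j<r$, and treat everyone else as a single party with input $Y_j$. In both instances, $X_j$ and $Y_j$ are independent. The messages to and from site $j$ form a two-party transcript $\Pi$. As usual, the transcript so far determines whose turn it is. The *view* $V_j$ consists of the site's input, its coins and $\Pi$.

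**Definition 1.** The *traffic* $C_j$ is the expected number of bits that site $j$ sends. The *disclosure* to site $j$ is
$$L_j=I(V_j;Y_j\mid X_j,O).$$

Bits received by site $j$, and bits exchanged among the others, are free.

We use two standard facts. First, $X_j$ and $Y_j$ are independent given $\Pi$, because the probability of a transcript factors into one term for each party. Second,

$$I(X_j;\Pi)\le C_j.\tag{3}$$

To see this, condition on the other party's input and coins. These are independent of $X_j$, so the information can only increase. The bits sent by site $j$ then form a prefix-free encoding of $\Pi$.

### 3.2 An Entropy Inequality

Write $H_2$ for the binary entropy function.

**LEMMA 1.** *Let $W$ be a random matrix with $n$ rows. Suppose each row lies in a fixed set of $p\ge2$ vectors at mutual distance at least $1$. Let $\Gamma=\mathbb E[(W-\mathbb EW)(W-\mathbb EW)^{\mathsf T}]$. For $0<\eta<\theta\le1/8$,*
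$$\frac{H(W)}{\log p}\le\frac{\log\det(I+\Gamma/\eta)}{\log(\theta/\eta)}+n\big(H_2(4\theta)+4\theta\big).$$

PROOF. Let $\lambda_g$ be the minimum of $b^{\mathsf T}(\Gamma+\eta I)b$ over vectors $b$ with $b_g=1$ and $b_i=0$ for $i>g$. These are the pivots of Gaussian elimination on $\Gamma+\eta I$. Hence
$$\prod_g(\lambda_g/\eta)=\det(I+\Gamma/\eta).$$
Every $\lambda_g$ is at least $\eta$. So the number of rows with $\lambda_g>\theta$ is at most the first term of the claimed bound. Each such row has entropy at most $\log p$.

If $\lambda_g\le\theta$, an affine combination of the earlier rows and a constant vector predicts row $g$ with mean squared error at most $\theta$. Rounding the prediction to the nearest allowed vector fails with probability at most $4\theta$. By Fano's inequality, row $g$ has entropy at most $H_2(4\theta)+4\theta\log p$ given the earlier rows. The chain rule completes the proof. □

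**LEMMA 2.** *Let $U\in\Sigma^{n\times d}$ and $Z\in[k]^n$ be independent given $\Pi$. Suppose some function $A$ of $\Pi$ satisfies $\mathbb E\|U^{\mathsf T}M(Z)-A\|^2\le\eta nd$. Then, for sufficiently small $\eta$,*
$$\frac{H(U\mid\Pi)}{ndm}+\frac{H(Z\mid\Pi)}{n\log k}\le1+O\!\left(\frac{\log\log(1/\eta)}{\log(1/\eta)}\right).$$

PROOF. Condition on a value of $\Pi$, and write $M=M(Z)$. Fix a column $\xi$ of $U$ and the corresponding row $A'$ of $A$. Put
$$\varepsilon=\frac1n\,\mathbb E\|\xi^{\mathsf T}M-A'\|^2 .$$
Let $S$ and $Q$ be the matrices $\Gamma$ of Lemma 1 for $\xi$ and $M$. Then $\operatorname{tr}S\le4^mn$ and $\operatorname{tr}Q\le n$.

By independence, the vector $\xi^{\mathsf T}M$ has total variance $\operatorname{tr}(M^{\mathsf T}SM)$ given $Z$. Therefore
$$\varepsilon n\ge\operatorname{tr}\big(S\,\mathbb E[MM^{\mathsf T}]\big)\ge\operatorname{tr}(SQ).$$

A product of two positive definite matrices has positive eigenvalues. The arithmetic–geometric mean inequality, applied to $(I+S/\eta)(I+Q/\eta)$, gives
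$$\det(I+S/\eta)\det(I+Q/\eta)\le\Big(1+\frac{4^m+1}{\eta}+\frac{\varepsilon}{\eta^2}\Big)^n.$$
Adding the bounds of Lemma 1 for $\xi$ and $M$, we get
$$\frac{H(\xi)}{nm}+\frac{H(Z)}{n\log k}\le\frac{\log\big(1+(4^m+1)/\eta+\varepsilon/\eta^2\big)}{\log(\theta/\eta)}+2H_2(4\theta)+8\theta .$$

Now average over the columns and over $\Pi$. The entropy of $U$ is at most the sum of the entropies of its columns. The average of $\varepsilon$ is at most $\eta$. By concavity, the average numerator is then at most $\log((4^m+3)/\eta)$. Taking $\theta=1/\log(1/\eta)$ gives the result. □

### 3.3 Estimating Cluster Sums

**LEMMA 3.** *Let $X_j\in\Sigma^{n\times d}$ be uniform and independent of $Y_j$, with $d\le n$. Let $Z\in[k]^n$ be a function of $Y_j$. Suppose site $j$ can compute from its view a matrix $A$ such that $\|A-X_j^{\mathsf T}M(Z)\|^2/(nd)\to0$ in probability. Then*
$$H(Z\mid V_j)\le\frac{C_j\log k}{dm}+o(n).$$

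PROOF. We first make the error small in expectation. Put $B=X_j^{\mathsf T}M(Z)$. Given $Z$, each entry of $B$ is a sum of $n$ independent bounded terms of mean zero. Thus $\mathbb E\|B\|^4=O(n^2d^2)$.

Choose $\delta\to0$ with $\delta\ge1/n$ and
$$\Pr\big[\|A-B\|^2>\delta nd\big]\le\delta .$$
Project $A$ onto the ball about $0$ of squared radius $nd/\sqrt\delta$. By the fourth moment bound, $B$ lies in this ball except with probability $O(\delta)$.

Outside an event of probability $O(\delta)$, the squared error is therefore still at most $\delta nd$. On that event it is at most $2nd/\sqrt\delta+2\|B\|^2$. By Cauchy–Schwarz, the mean squared error is $O(\sqrt\delta\,nd)$. Rounding the entries to integers preserves this bound.

The rounded matrix takes $O(d\log n)=o(nd)$ bits. Let site $j$ append it to the transcript, giving $\Pi'$. This is again the transcript of a protocol, and it is a function of $V_j$. By (3),
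$$H(X_j\mid\Pi')\ge ndm-C_j-o(nd).$$
Lemma 2 applies with $\eta=O(\sqrt\delta)$. It gives the claimed bound on $H(Z\mid\Pi')$, and $H(Z\mid V_j)\le H(Z\mid\Pi')$. □

### 3.4 The Runs of k-Means

Let $G$ be a standard Gaussian vector in $\mathbb R^k$, and put $\gamma=\frac{k}{k-1}\mathbb E\max_aG_a$. The sum of the coordinates of $G$ is independent of which coordinate is largest. Together with symmetry, this gives

$$\mathbb E\big[G_b\,\mathbf 1[G_a\text{ is largest}]\big]=\frac\gamma k\Big(\mathbf 1[a=b]-\frac1k\Big).\tag{4}$$

**LEMMA 4.** *On Instance I, the following hold with probability $1-o(1)$.*

1. *The algorithm makes three iterations. The first assignment is $Z$, and the second differs from $O$ on $o(n)$ entities.*
2. *On the table attributes, final mean $a$ is within distance $o(1)$ of $\gamma\sqrt{k/(Dn)}\,(y_a-\bar y)$, where the $y_a$ are the cluster sums of $Z$. The same holds for the means of any assignment that differs from $O$ on $o(n)$ entities.*

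*Moreover, $H(O\mid X)=o(n)$.*

PROOF. Put $u_a=y_a/\sqrt{vDn/k}$, and let $\bar u$ be the average of the $u_a$. Let $x$ denote a fresh uniform vector in $\Sigma^D$.

*Stage 1: Typical data.* With probability $1-o(1)$, three statements hold.

(i) Each cluster of $Z$ has size $(1+o(1))n/k$. Also $\langle u_a,u_b\rangle=\mathbf 1[a=b]+o(1)$ and $\|u_a\|_4=o(1)$.

(ii) $\|X\|_{\mathrm{op}}=O(\sqrt n)$.

(iii) Uniformly over all intersections $F$ of at most $k$ open or closed halfspaces, the fraction of rows in $F$ is $\Pr[x\in F]+o(1)$.

For (i), condition on a typical $Z$. The entries of the $u_a$ are independent, with mean $0$, variance $(1+o(1))/D$ and fourth moment $O(1/D^2)$. Now apply the inequalities of Chebyshev and Markov.

Statement (ii) is the standard bound $O(\sqrt n+\sqrt D)$ for a matrix with independent bounded centered entries [16, Chapter 4]. For (iii), the sets $F$ form a class of VC dimension $O(D)$. The expected largest deviation is thus $O(\sqrt{D/n})$ [16, Chapter 8].

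For each $n$, fix data satisfying (i)–(iii). Uniformly over intersections $F$ of at most $k-1$ halfspaces, we then have

$$\Big\|\frac1n\sum_gx_g\mathbf 1_F(x_g)-\mathbb E[x\mathbf 1_F(x)]\Big\|=o(1).\tag{5}$$

Indeed, take a unit vector $w$ and clip $\langle w,\cdot\rangle$ to $[-K,K]$. The empirical second moment of $\langle w,\cdot\rangle$ is $O(1)$ by (ii), and the true one is $v$. So clipping changes both averages by $O(1/K)$. The clipped function times $\mathbf 1_F$ is an integral over $[0,K]$ of differences of indicators covered by (iii). Let $n\to\infty$ and then $K\to\infty$.

*Stage 2: A reference assignment.* Let $F_a$ be the region where $\langle x,u_a\rangle$ is largest among the $k$ inner products, with ties going to the smaller index. Let $\tilde Z$ assign the entities by these regions.

By (i) and the central limit theorem, the vector $s=(\langle x,u_b\rangle)_b$ converges in distribution to $\sqrt v\,G$. Hence $\Pr[x\in F_a]\to1/k$.

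Let $f:\mathbb R^k\to\mathbb R$ be smooth with compact support. Taylor expansion in the $i$th coordinate $x(i)$ of $x$ gives
$$\mathbb E[x(i)f(s)]=v\sum_bu_b(i)\,\mathbb E[\partial_bf(s)]+O\Big(\sum_bu_b(i)^2\Big).$$
The vector of remainders has norm $O(\max_b\|u_b\|_4^2)=o(1)$. Convergence in distribution and Gaussian integration by parts now give
$$\mathbb E[xf(s)]=\sqrt v\sum_bu_b\,\mathbb E[G_bf(\sqrt vG)]+o(1)$$
in Euclidean norm.

This extends to the indicator of the cone where $s_a$ is largest. To see this, approximate the indicator by such an $f$ in Gaussian $L^2$. The boundary of the cone has measure zero, so the $L^2$ error under the law of $s$ tends to the Gaussian one. By Bessel's inequality, $\|\mathbb E[x\varphi(x)]\|^2\le v\,\mathbb E\varphi(x)^2$ for every function $\varphi$. So the approximation changes each side by an arbitrarily small amount.

Using (4), (5) and (iii), cluster $a$ of $\tilde Z$ has size $(1+o(1))n/k$ and mean

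$$\gamma\sqrt v\,(u_a-\bar u)+o(1).\tag{6}$$

*Stage 3: Stability.* Suppose an assignment gives each entity $g$ a label maximizing

$$\langle x_g,u_a+\delta_a\rangle+b_{ga},\qquad\text{where }\max_a\|\delta_a\|=o(1),\quad\max_{g,a}|b_{ga}|=o(1).\tag{7}$$

Fix $\zeta>0$. By (ii), the perturbation exceeds $\zeta$ in absolute value for only $o(n)$ entities. By (iii) and the central limit theorem, only $(O(\zeta)+o(1))n$ entities have two scores $\langle x_g,u_a\rangle$ within $2\zeta$ of each other. Since $\zeta$ is arbitrary, the assignment differs from $\tilde Z$ on $o(n)$ entities.

Changing $o(n)$ labels changes each cluster sum by at most $\|X\|_{\mathrm{op}}\sqrt{o(n)}=o(n)$. So the means of any such assignment still satisfy (6).

*Stage 4: The run.* The initial means differ only on the extra attribute, so the first assignment is $Z$. Put $\rho=\sqrt{vDk/n}=o(1)$. On the table attributes, the new means are $(1+o(1))\rho u_a$. The total squared displacement is $(1+o(1))kD$, so the algorithm continues.

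In iteration 2, entity $g$ maximizes
$$(1+o(1))\rho\langle x_g,u_a\rangle+O(\rho^2)+O(n^{-2}).$$
After division by $\rho$, this has the form (7). The new means thus satisfy (6). Their total squared displacement tends to $v\gamma^2(k-1)$. This is at least $4/\pi>1$, because $\mathbb E\max_aG_a\ge1/\sqrt\pi$ and $k^2/(k-1)\ge4$.

The means (6) have equal norms up to $o(1)$, and $\bar u$ does not depend on $a$. So iteration 3 also has the form (7), after rescaling. Its means again satisfy (6), and the algorithm stops. This proves claims 1 and 2.

*Stage 5: Entropy of the result.* Round each $u_a$ to a fixed $(D/n)$-net of the ball of radius $2$. The rounded vectors take at most $kD\log(5n/D)+O(1)=o(n)$ bits. With $X$, they determine an assignment of the form (7).

With probability $1-o(1)$, this assignment differs from $O$ on $o(n)$ entities, and the corrections take $o(n)$ bits. The exceptional event contributes at most $1+o(1)\cdot n\log k$ bits. Hence $H(O\mid X)=o(n)$. □

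**LEMMA 5.** *On Instance II, the following hold with probability $1-o(1)$.*

1. *Iteration $t\le R+1$ assigns the ordinary entities by $Z^t$. Iteration $R+2$ changes nothing, and the algorithm stops there.*
2. *Probe $(\tau,i,a,l)$ starts in cluster $1$. Its only possible move is to cluster $a$, in iteration $\tau+1$.*
3. *From $O$ one can estimate all entries of $X^{\mathsf T}M(Z^t)$, for all $t\le R$, with maximum error $o(\sqrt N)$.*

PROOF. Let $y^t_b$ be the cluster sums of $Z^t$ over the ordinary entities. By Hoeffding's inequality, with probability $1-o(1)$ all their entries have absolute value at most $q\sqrt N/2$. Assume this holds.

In the first iteration, only block $0$ distinguishes the means. It produces $Z^1$ and puts every probe in cluster $1$.

*The means.* Suppose the ordinary entities are assigned by $Z^t$, where $1\le t\le R+1$. Each cluster has $N+O(P)$ members. Its mean $\mu_b$ has three parts.

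- Table attribute $i$ equals $y^t_b(i)/N+O(P/N)$, which is $O(q/\sqrt N)$.
- A probe's own attribute equals $(1+O(P/N))/\sqrt N$ if the probe is in cluster $b$, and $0$ otherwise.
- Up to $O(P/N)$, the blocks equal a vector $\nu$, plus $\alpha_te_b$ in block $t$, plus $\beta_{t-1}e_b$ in block $t-1$. Here $\nu$ is constant within each block and does not depend on $b$. This is because every $Z^s$ with $s\ne t$ is exactly balanced inside each cluster of $Z^t$.

The first two parts have squared norm $O(P/N)$. The squared norm of the third is the same for all $b$, up to $O(P/N)$. So each entity chooses the cluster whose mean has the largest inner product with it, up to an additive error $O(P/N)=o(1/\sqrt N)$. We call these inner products *scores*, and omit terms that do not depend on $b$.

*Ordinary entities.* The table contributes $O(Dq/\sqrt N)=o(1)$. The score of cluster $b$ is therefore
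$$\alpha_t\beta_t\mathbf 1[Z_g^{t+1}=b]+(\alpha_t^2+\beta_{t-1}^2)\mathbf 1[Z_g^t=b]+\alpha_{t-1}\beta_{t-1}\mathbf 1[Z_g^{t-1}=b]+o(1).$$
For $t\le R$, the three coefficients are $2\cdot16^t$, $\frac54\cdot16^t$ and at most $\frac18\cdot16^t$. Thus $Z^{t+1}_g$ wins. For $t=R+1$ the first term is absent, and the entity stays where it is.

*Probes.* By (2), the score of cluster $b$ for probe $(\tau,i,a,l)$ is
$$\mathbf 1[\text{the probe is in }b]+\mathbf 1[t=\tau,\ b=a]\Big(1-\frac l{q\sqrt N}\Big)+\frac{y^t_b(i)}N+o\Big(\frac1{\sqrt N}\Big).$$
If $t\ne\tau$, the probe stays. If $t=\tau$, it is still in cluster $1$, and only clusters $1$ and $a$ can win. Put
$$\Delta=\frac{y^\tau_a(i)-y^\tau_1(i)}{\sqrt N}\in[-q,q].$$
The probe moves if $\Delta>l/q+o(1)$, and stays if $\Delta<l/q-o(1)$.

*Conclusion.* In each iteration $t\le R+1$, block $t$ alone makes the squared displacement exceed $1$. Claims 1 and 2 follow by induction.

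Suppose $K$ of the probes with given $(\tau,i,a)$ end in cluster $a$. Then $\Delta=(K-q^2)/q+o(1)$, uniformly in $(\tau,i,a)$. Each $y^\tau_b-\bar y^\tau$ is a fixed linear combination of the differences $y^\tau_a-y^\tau_1$. This proves claim 3. □

### 3.5 Overall Lower Bounds

Let $\mathbf Z$ denote $Z$ in Instance I, and $(Z^1,\dots,Z^R)$ in Instance II. In both cases it is a function of the data of site $r$. So for $j<r$,

$$L_j\ge H(\mathbf Z\mid X_j,O)-H(\mathbf Z\mid V_j).\tag{8}$$

**THEOREM 1.** *Fix $k,r\ge2$ and $m\ge1$, and let $d\to\infty$ with $d=o(n)$. Suppose that on Instance I a protocol gives site $j<r$ its components of the final means, with Euclidean error tending to $0$ in probability. Then*
$$\frac{L_j}{n\log k}+\frac{C_j}{ndm}\ge1-o(1).$$
*The same holds if, with probability $1-o(1)$, the site gets an assignment that differs from $O$ on $o(n)$ entities.*

PROOF. By Lemma 4, the second hypothesis implies the first. The site multiplies its estimated means by $\sqrt{Dn/k}/\gamma$. By Lemma 4 again, this estimates $X_j^{\mathsf T}M(Z)$ with squared error $o(nd)$ in probability. Lemma 3 gives
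$$H(Z\mid V_j)\le\frac{C_j\log k}{dm}+o(n).$$
On the other hand,
$$H(Z\mid X_j,O)\ge H(Z\mid X)-H(O\mid X)=n\log k-o(n).$$
Now apply (8). □

**THEOREM 2.** *Fix $k,r\ge2$ and $m,R\ge1$, and let $d\log^2n=o(\sqrt n)$. Suppose that on Instance II a protocol gives site $j<r$ the assignment $O$ with probability $1-o(1)$. Then*
$$\frac{L_j}{Rn\log k}+\frac{C_j}{ndm}\ge1-o(1).$$

PROOF. By Lemma 5, we may apply Lemma 3 to the ordinary entities and each $Z^t$ with $t\le R$. Summing over $t$,
$$H(\mathbf Z\mid V_j)\le\frac{RC_j\log k}{dm}+o(n).$$

By Stirling's formula, $(Z^1,\dots,Z^{R+1})$ has entropy $(R+1)kN\log k-O(\log n)$. With probability $1-o(1)$, the result $O$ is determined by $Z^{R+1}$ and one bit per probe. Thus $H(O\mid Z^{R+1})=o(n)$, and
$$H(\mathbf Z\mid X_j,O)\ge H(\mathbf Z\mid X_j,Z^{R+1})-H(O\mid Z^{R+1})\ge Rn\log k-o(n).$$
Now apply (8). □

The guarantee in [15] is stated through a simulator that is given the intermediate assignments. No other information, unless it is nearly as long, can take their place in a low-traffic protocol.

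**COROLLARY 1.** *In either theorem, suppose the view of site $j$ can be simulated on every input, within statistical distance $o(1)$, from its input, the result and $\ell$ further bits. These bits may depend arbitrarily on all the inputs. Then the inequality holds with $\ell$ in place of $L_j$. In particular, if $\ell=0$ then $C_j\ge(1-o(1))ndm$.*

PROOF. Given $X_j$, $O$ and the simulated view, $\mathbf Z$ has entropy at least $Rn\log k-o(n)-\ell$. Couple the real and simulated views so that they agree with probability $1-o(1)$. Since $\mathbf Z$ has $O(n)$ bits, replacing one view by the other changes this entropy by $o(n)$. Compare with the upper bound on $H(\mathbf Z\mid V_j)$ in the preceding proofs. □

## 4. HANDLING CRYPTOGRAPHIC TOOLS

Practical protocols save communication with hash functions and pseudorandom generators. We model these by a random oracle that all parties can query. The inputs need no longer be independent given the transcript. The following result restores independence approximately.

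**FACT** (Barak and Mahmoody [1, Theorem 1.3 and Section 4]). *Suppose each party in a two-party protocol makes at most $J$ oracle queries, and let $0<\epsilon<1/10$. There is an eavesdropper that sees the transcript and makes $\mathrm{poly}(J/\epsilon)$ queries, with the following property. With probability at least $1-\epsilon$, the joint distribution of the parties' views, given the eavesdropper's view, is $\epsilon$-close to a product distribution.*

**THEOREM 3.** *Suppose the parties make $\mathrm{poly}(n)$ queries to a random oracle. After the protocol, site $j$ can make $\mathrm{poly}(n)$ further queries so that Theorems 1 and 2 hold when its view includes all its queries and their answers.*

PROOF. Only Lemma 3 needs attention. The two inputs are independent, so we may regard them as part of the parties' coins. Site $j$ runs the eavesdropper on $\Pi'$ with $\epsilon=n^{-2}$. Let $E$ be the eavesdropper's view, which includes $\Pi'$.

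The oracle and the eavesdropper's coins are independent of the inputs. Once they are fixed, $E$ is a function of $\Pi'$, and (3) applies. Thus $I(X_j;E)\le C_j+o(nd)$.

Replace $(X_j,Z)$ by a pair with the same marginals given $E$, but independent given $E$. A distribution $\epsilon$-close to a product is $3\epsilon$-close to the product of its own marginals. So the joint distribution changes by at most $4n^{-2}$.

The squared error of the projected and rounded estimate is always $O(n^2d)$. Its expectation therefore changes by $O(d)=o(nd)$. Lemma 2 applies to the new pair, with $E$ in place of $\Pi$. Its conclusion involves only $H(X_j\mid E)$ and $H(Z\mid E)$, which are unchanged.

For Theorem 2, repeat this for each $t\le R$. □

Some restriction on cryptography is necessary. With additively homomorphic encryption, the third party can send site $j$ an encryption of the $n\times k$ indicator matrix of the assignment. The site multiplies it by $X_jX_j^{\mathsf T}$ under encryption and returns $nk$ ciphertexts. This is the familiar idea behind computational private information retrieval [11]. It hides the assignment from a computationally bounded site, with a number of ciphertexts independent of $d$.

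The protocol of [15] uses encryption only within its subroutines for permutation and comparison. Replacing those subroutines by the third party puts it in our model.

## 5. COMMUNICATION ANALYSIS

We now show that (1) is exact. Algorithm 1 withholds the intermediate labels of $h$ entities, and pays for this by sending their records. For $h=0$, it discloses the same information as [15].

**Algorithm 1** k-means with $h$ withheld entities

1. Each site sends the third party its records for entities $1,\dots,h$.
2. **Repeat:**
   - Each site sends its components of the means. For each entity $g>h$, it also sends its $k$ local squared distances.
   - The third party assigns all entities. It announces the cluster sizes and the labels of entities $g>h$.
   - It gives each site that site's components of the cluster sums over entities $1,\dots,h$.
   - Each site updates its components of the means and sends their squared displacement.
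   - The third party announces whether to stop.
3. The third party announces $O$.

**THEOREM 4.** *Take Instance I or II, and assume in addition that $d/\log n\to\infty$ and $d\log n=o(n)$. For $c\in[0,1]$, Algorithm 1 with $h=\lfloor cn\rfloor$ computes $O$ exactly. For every $j<r$,*
$$C_j\le(c+o(1))\,ndm,\qquad L_j\le(1-c+o(1))\,Rn\log k .$$

PROOF. The announced labels, sizes and partial sums determine each site's components of the means exactly. So the algorithm reproduces the k-means run.

Each distance, mean component or displacement sent by site $j$ is a rational number of $O(\log n)$ bits. There are at most $T$ iterations, and the table rows of probes are public. Hence
$$C_j\le hdm+O(n\log n)=(c+o(1))ndm .$$

The disclosure is at most the entropy of the received messages, given $X_j$ and $O$. Sizes, partial sums and stopping bits take $O(d\log n)=o(n)$ bits. The labels announced in the first $R$ iterations have entropy at most $R(n-h)\log k$.

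By Lemmas 4 and 5, with probability $1-o(1)$ every later assignment differs from $O$ on $o(n)$ entities. There are at most $T$ such assignments, so their entropy given $O$ is $o(n)$. □

## 6. CONCLUSIONS

Earlier work on the intermediate values of k-means builds or attacks particular protocols. Bunn and Ostrovsky [3] hide them using homomorphic encryption, and a recent vertical protocol [12] outsources encrypted features. Attacks such as [18] reconstruct data from intermediate cluster sums. The communication lower bounds for vertical clustering and coresets in [9, 10] do not involve privacy. They grow with the numbers of entities and sites, but not with the number of attributes. We know of no earlier lower bound relating the disclosure of k-means protocols to their communication.

Measuring the information revealed beyond the result goes back to Bar-Yehuda et al. [2]. The zero-disclosure end of our tradeoff resembles the fact that unconditionally private retrieval from one server requires sending the whole database [5]. Damgård, Larsen and Nielsen [6] prove related bounds for statistically secure computation of specially chosen functions, with or without preprocessing.

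The closest tradeoff is due to Deng, Ramkumar, Bitar and Raviv [7]. They study exact retrieval of an inner product, where a single query is answered by linear projections of real data. For that class of protocols they obtain a linear relation between the number of projections and the information in the query. Lemma 3 gives such a relation in bits, for arbitrary interactive protocols with approximate answers.

For two binary vectors, the phenomenon behind Lemma 2 is known. Chakrabarti and Regev [4] proved anti-concentration of inner products over large sets. Rao and Yehudayoff [13] obtained it at the sharp entropy threshold, with stronger pointwise bounds. The arithmetic–geometric mean inequality for eigenvalues is applied to Gaussian inner products in [14, Lemma S15]. Lemma 2 supplies the form needed here, with conditional entropies, many columns and general alphabets. The standard facts about entropy and transcripts can be found in [8, 17].

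Several questions remain. Our bounds concern reproducing k-means from prescribed initial means. A protocol free to return any good clustering may do better. We have not determined the tradeoff when a site has more attributes than entities, or when the number of iterations grows with $n$. It would also be useful to know whether every computationally private protocol that beats (1) implies oblivious transfer.
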